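# Mean Group IV Estimation of Heterogeneous Spatial Dynamic Panels with Interactive Effects and an Unknown Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Cui, Sarafidis and Yamagata (2025) obtain a centred normal limit at rate $\sqrt N$ for the mean coefficients of a heterogeneous spatial dynamic panel with interactive effects, provided that $N/T^2\to0$ and the weighting matrix is known. We obtain the same limit, under the same growth condition, when the weighting matrix is unknown. Each unit may have nearly $T^{1/4}$ unobserved links, and these may be too weak to detect. The mean autoregressive and covariate coefficients require no information on the identity of neighbours. The mean spatial coefficient requires only a normalisation, such as one known weight per row. We also prove that, with an unknown network, $N/T^2\to0$ is necessary for any estimator to have this limit.

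## 1 Introduction

Regions, firms and households respond to their own past, to one another and to common shocks, and they do so with different intensities. A natural summary of this heterogeneity is the population mean of the coefficients (Pesaran and Smith, 1995). Estimating it usually begins with a matrix $W$ that records who affects whom. This matrix is seldom observed. An error in $W$ contaminates even a unit's response to its own covariates, because part of that response travels to other units and back.

Building on Norkutė et al. (2021), Chen, Shin and Zheng (2022) and Cui et al. (2023), Chen, Cui, Sarafidis and Yamagata (2025, henceforth CCSY) average unit-level IV estimators that use defactored covariates as instruments. Their main result, Theorem 3.2, gives
$$\sqrt N(\hat\theta_{MG}-\theta)\xrightarrow{d}N(0,\Sigma_\theta)\qquad\text{if } N/T^2\to0,\tag{1.1}$$
where $\theta$ and $\Sigma_\theta$ are the mean and variance of the coefficients. Every entry of $W$ must be known.

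Table 1.1 lists the closest work that relaxes this requirement. Two approaches are available when $N$ exceeds $T$. The first selects the links and then treats them as known, which calls for links that stand out from sampling noise. The second debiases a sparse estimator once. With $s$ links per unit, its usual remainder is of order $s\log N/T$, so it does not reach the boundary in (1.1). Boot and Juodis (2026) avoid estimating the network, but their aim is to test for the presence of peer effects.

**Table 1.1: Treatment of the network in related work**

| Paper | Network | Method |
|---|---|---|
| CCSY | Known | Mean group IV |
| Higgins and Martellosio (2023) | Partly observed | Penalised QMLE |
| de Paula et al. (2025) | Unknown, sparse | Penalised GMM |
| Chernozhukov et al. (2021) | Known up to a sparse deviation | Regularised GMM, one correction |
| Juodis et al. (2026) | Unknown, bounded degree | IV link screening |
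| **This paper** | Unknown, or known up to a deviation; approximately sparse | Mean group IV, two corrections |

The present paper makes two contributions. First, we construct an estimator that satisfies (1.1) without knowledge of $W$. If each unit has at most $s$ unobserved links, its distance from the infeasible average of the true coefficients is
$$O_p\big(T^{-1}+T^{\epsilon}N^{-1}+s^2T^{-3/2+\epsilon}\big),$$
where $\epsilon>0$ can be chosen arbitrarily small. The leading term contains neither $s$ nor a logarithm. No minimum link strength is imposed, the outcome errors may have arbitrary dependence, and the high-level conditions of CCSY on sample moment matrices are not used. We do assume more moments than CCSY, and more structure on the covariates; Section 3.1 gives the comparison.

Second, we show that the term $T^{-1}$ cannot be improved and that $N/T^2\to0$ is necessary, even with two unobserved links per unit. To our knowledge, neither result is available in the literature.

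The estimator rests on a closed-form instrument for every potential link. It is combined with a second-order correction in the tradition of Robins et al. (2008) and Bonhomme et al. (2026). The main difficulty is that the correction involves all $N(N-1)$ potential links, so its noise must be controlled in the presence of latent factors.

**Notation.** For a matrix $X$, the column sum, row sum, spectral and Frobenius norms are $\|X\|_1$, $\|X\|_\infty$, $\|X\|_2$ and $\|X\|$. Its largest absolute entry is $|X|_{\max}$, and its $r$th singular value is $\sigma_r(X)$. Vectors are one-column matrices, and $\iota_j$ is the $j$th unit vector. We write $P_X$ for the projection on the columns of $X$, $M_X=I-P_X$, and $\langle X,Y\rangle=\operatorname{tr}(X'Y)$. The model may change with $(N,T)$, but the positive constants $c,C$ do not. "With probability approaching one" is abbreviated w.p.a.1.

## 2 Model and Estimation Approach

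We observe $(y_{it},x_{it})$ for $i\le N$ and $1\le t\le T$, where
$$y_{it}=\psi_i\sum_{j=1}^Nw_{ij}y_{jt}+\rho_iy_{i,t-1}+x_{it}'\beta_i+u_{it},\qquad x_{it}=\Gamma_i'f_t+v_{it}.\tag{2.1}$$
Here $x_{it}\in\mathbb R^k$, and the number $r\ge0$ of factors in $f_t$ is fixed and known. CCSY specify $u_{it}$ as interactive effects plus an idiosyncratic term. We leave its structure unspecified. The target is $\theta=\mathbb E\theta_i$, where $\theta_i=(\psi_i,\rho_i,\beta_i')'$.

Let $A=(a_{ij})$ with $a_{ij}=\psi_iw_{ij}$, let $G=(I-A)^{-1}$ and $R=\operatorname{diag}(\rho_i)$, and let $B$ be the $N\times Nk$ block diagonal matrix with blocks $\beta_i'$. Stacking over units, the stable solution is
$$y_t=\sum_{l\ge0}(GR)^lG(Bx_{t-l}+u_{t-l}),\qquad x_t=\Gamma f_t+v_t.\tag{2.2}$$

The researcher supplies a working matrix $W^0$, which may be wrong. The choice $W^0=0$ expresses ignorance, and $W^0=W$ is the setting of CCSY.

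Only the product of $\psi_i$ and the $i$th row $w_i'$ of $W$ enters (2.1), so $\psi_i$ is undefined until that row is given a scale. We fix the scale through a known matrix $H$ with rows $h_i'$ satisfying $h_i'w_i=1$. For instance, if one weight $w_{ij}\neq0$ in row $i$ is known, take $h_i=\iota_j/w_{ij}$. If $W$ is known, take $h_i=w_i/\|w_i\|^2$. When $W^0=0$, the matrix $H$ plays no part in estimating $\rho$ and $\beta$.

Put $c_t=(y_t',y_{t-1}',x_t')'$, and define the selection matrix $S_i$ and the parameter $\vartheta_i$ by
$$c_{it}=S_ic_t=\big((y_{jt})_{j\ne i}',\,y_{i,t-1},\,x_{it}'\big)',\qquad\vartheta_i=\big((a_{ij})_{j\ne i}',\,\rho_i,\,\beta_i'\big)'.$$
Then $y_{it}=c_{it}'\vartheta_i+u_{it}$ is a regression with $N+k$ coefficients.

To construct instruments, let $\Omega_l$ be the inverse autocovariances of $v_t$ (Cleveland, 1972), characterised by
$$\xi_t=\sum_{l\in\mathbb Z}\Omega_lv_{t+l},\qquad\mathbb E(\xi_tv_{t'}')=1\{t=t'\}I.\tag{2.3}$$
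Define
$$p_t=(BB')^{-1}B\xi_t,\qquad q_t=(I-A)'p_t,\qquad\zeta_t=(q_t',q_{t-1}',\xi_t')',$$
$$z_{it}=S_i\zeta_t+\vartheta_iq_{it}-\vartheta_i^\circ p_{it},\tag{2.4}$$
where $\vartheta_i^\circ=(0',\rho_i,\beta_i')'$. Proposition 3.1 shows that each entry of $z_{it}$ is correlated with exactly one entry of $c_{it}$.

We take $T\le N^2$ throughout. If more periods are available, the excess is discarded and $T$ denotes the number retained. Fix $\epsilon\in(0,1/4)$ and set
$$\lambda=T^{-1/2+\epsilon/6},\qquad\tau=T^{-1/2+\epsilon/3},\qquad L=\lceil\sqrt{N+T}\rceil,\qquad t_b=b\lfloor T/4\rfloor.$$
For $b=0,1,2,3$, define the blocks and their interiors by
$$\mathcal I_b=\{t:t_b+L<t\le t_{b+1}\},\qquad\mathcal I_b^\circ=\{t:t_b+4L<t\le t_{b+1}-3L\}.$$
Let $m=|\mathcal I_b^\circ|$. If $N/T^2\to0$, then $m/T\to1/4$.

**Step 1 (defactoring).** Let $X_b$ have columns $x_t$, $t\in\mathcal I_b$, and let $\hat\Gamma$ hold the first $r$ left singular vectors of $X_0$. For $b\ge1$, put $\hat F_b=X_b'\hat\Gamma$ and $\hat V_b=X_bM_{\hat F_b}$, with columns $\hat v_t$. If $r=0$, put $\hat V_b=X_b$.

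**Step 2 (initial estimates).** For $|l|\le3L$, let $\hat J_l=m^{-1}\sum_{t\in\mathcal I_1^\circ}\hat v_{t+l}c_t'$, and let $\hat\Sigma_l$ be its last $Nk$ columns. Let $\tilde\vartheta_i$ minimise $\|\vartheta\|_1$ subject to
$$\max_{|l|\le L}\big|\hat J_l(\iota_i-S_i'\vartheta)\big|_{\max}\le\lambda.\tag{2.5}$$
Choose each row of $(\tilde\Omega_{-L},\dots,\tilde\Omega_L)$ to have the smallest sum of absolute entries subject to
$$\max_{|j|\le2L}\Big|\sum_{|l|\le L}\tilde\Omega_l\hat\Sigma_{l-j}-1\{j=0\}I\Big|_{\max}\le\lambda.\tag{2.6}$$
Let $\mathcal T(x)=x1\{|x|>\tau\}$ act entrywise. With $\tilde\psi_i=\sum_{j\ne i}h_{ij}\tilde a_{ij}$, set
$$\hat a_{ij}=\tilde\psi_iw^0_{ij}+\mathcal T(\tilde a_{ij}-\tilde\psi_iw_{ij}^0),\qquad\hat\Omega_l=\mathcal T(\tilde\Omega_l),$$
with $\hat a_{ii}=0$ and $\hat\Omega_l=0$ for $|l|>L$. Let $\hat\vartheta_i^{(1)}=((\hat a_{ij})_{j\ne i}',\tilde\rho_i,\tilde\beta_i')'$. Form $\hat z_{it}$ by inserting these estimates and $\hat v_t$ in (2.3)–(2.4).

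**Step 3 (two IV corrections).** Holding the coefficients in $\hat z_{it}$ fixed, compute
$$\hat\vartheta_i^{(b)}=\hat\vartheta_i^{(b-1)}+\frac1m\sum_{t\in\mathcal I_b^\circ}\hat z_{it}\big(y_{it}-c_{it}'\hat\vartheta_i^{(b-1)}\big),\qquad b=2,3.\tag{2.7}$$

Obtain $\hat\theta_i^{(b)}$ from $\hat\vartheta_i^{(b)}$ through the relation $\psi_i=\sum_{j\ne i}h_{ij}a_{ij}$. Our estimator is
$$\hat\theta_{MG}=\frac1N\sum_{i=1}^N\hat\theta_i^{(3)},$$
and $\hat\Sigma_\theta$ is the sample covariance matrix of the $\hat\theta_i^{(1)}$. Both are set to zero if a step is undefined.

**Remark 2.1.** Step 1 uses weighted cross-sectional averages, as in Pesaran (2006) and Fan and Liao (2022). The linear programme (2.5) is an IV form of the Dantzig selector (Candès and Tao, 2007; Gautier and Tsybakov, 2011), and (2.6), followed by thresholding, adapts Cai et al. (2011). Shrinking towards a working matrix, with a known entry fixing the scale, appears in Chernozhukov et al. (2021). A single pass of (2.7) is debiasing in the sense of Zhang and Zhang (2014). Two passes give a sample-split version of the second-order moment for affine models in Bonhomme et al. (2026).

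## 3 Assumptions and Asymptotic Theory

### 3.1 Assumptions

A family of random variables has *bounded moments* if, for each order, its absolute moments are bounded uniformly over the family and over $(N,T)$. Let $\phi_l=(1+|l|)^{-2}$. Let $\mathcal F$ be the $\sigma$-field generated by $\{\theta_i\}$, $\Gamma$, $\{f_t\}$ and $\{u_t\}$.

**Assumption 1 (idiosyncratic error in $x$).** $v_t=\sum_{l\ge0}\Phi_l\eta_{t-l}$, where the entries of $\{\eta_t\}$ are independent, with mean zero, variance one and bounded moments. Equation (2.3) holds. The $Nk\times Nk$ matrices $\Phi_l$ and $\Omega_l$ are nonrandom, with row and column sum norms at most $C\phi_l$.

**Assumption 2 (error in $y$ and exogeneity).** The $u_{it}$ have bounded moments, and $\{\eta_t\}$ is independent of $\mathcal F$.

**Assumption 3 (factors and loadings).** The entries of $f_t$ and $\Gamma$ have bounded moments. W.p.a.1, the eigenvalues of $N^{-1}\Gamma'\Gamma$ and of $T^{-1}\sum_{t\in\mathcal I_b}f_tf_t'$, $b=0,\dots,3$, lie in $[c,C]$.

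**Assumption 4 (weighting matrix).** $W$, $W^0$ and $H$ are nonrandom, have zero diagonals, and have row and column sum norms at most $C$. Also, $h_i'w_i=1$ for all $i$.

**Assumption 5 (random coefficients).** The $\theta_i$ are i.i.d. with mean $\theta$ and variance converging to $\Sigma_\theta$. Almost surely, $c\le\|\beta_i\|\le C$, $|\psi_i|\le\bar\psi\le C$ and $|\rho_i|\le\bar\rho$, where $\bar\psi,\bar\rho$ are nonrandom and $\bar\rho+\bar\psi\|W\|_\infty\le1-c$.

We measure approximate sparsity by the capped sum used in Zhang and Zhang (2014):
$$s(X)=\max_i\sum_j\min\{1,\sqrt T|X_{ij}|\},\qquad s=\max\Big\{1,\ s(W-W^0),\ \sup_ls(\Omega_l)\Big\}.$$
Thus $s(X)$ is at most the largest number of nonzero entries in a row of $X$. The assumptions alone imply $s\le C\sqrt T$.

Assumption 1 allows serial and cross-sectional dependence of unknown form. If the $v_{it}$ are stable, invertible ARMA processes that are independent across units, then $s(\Omega_l)\le k$. Assumption 2 permits any number of factors in $u_{it}$, of any strength, as well as nonstationarity and dependence between errors, loadings and coefficients. The restrictions on $W$ correspond to the boundedness and stability conditions of CCSY.

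Our assumptions are stronger than theirs in three respects. We require moments of all orders, an invertible linear process for $v_t$ whose inverse autocovariances enter $s$, and a lower bound on $\|\beta_i\|$. In exchange, we dispense with a known $W$, with their model for $u_{it}$, and with their Assumption 8. The last of these bounds sample eigenvalues uniformly over units and assumes a rate for the averaged IV error. The two sets of assumptions are therefore not nested.

### 3.2 Asymptotic Theory

We begin with identification and the unit-level estimates.

**Proposition 3.1.** *Under Assumptions 1–5, $\mathbb E(z_{it}u_{it}\mid\mathcal F)=0$ and $\mathbb E(z_{it}c_{it}'\mid\mathcal F)=I_{N+k}$.*

**Theorem 3.1.** *Let Assumptions 1–5 hold, and let $N,T\to\infty$ with $N/T^2\to0$. Then, w.p.a.1,*
$$\max_i|\hat\vartheta_i^{(1)}-\vartheta_i|_{\max}\le C\tau,\qquad\max_i\|\hat\vartheta_i^{(1)}-\vartheta_i\|_1\le C\min\{1,s\tau\}.$$

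The next theorem is our main result. Write $\bar\theta=N^{-1}\sum_i\theta_i$.

**Theorem 3.2.** *Let Assumptions 1–5 hold, and let $N,T\to\infty$ with $N/T^2\to0$. Then $\hat\Sigma_\theta\xrightarrow{p}\Sigma_\theta$ and*
$$\hat\theta_{MG}-\bar\theta=O_p\Big(\frac1T+\frac{T^\epsilon}N+\frac{s^2}{T^{3/2-\epsilon}}\Big).\tag{3.1}$$
*If $s=O(T^{1/4-\epsilon/2})$, or more generally if $Ns^4/T^{3-2\epsilon}\to0$, then*
$$\sqrt N(\hat\theta_{MG}-\theta)\xrightarrow{d}N(0,\Sigma_\theta).$$
*When $W^0=0$, the conclusions for $(\rho,\beta')'$ hold without any matrix $H$.*

**Remark 3.1.** Since $s\le C\sqrt T$, no sparsity of any kind is needed when $N=o(T^{1-2\epsilon})$.

If all links are detectable, the usual row normalisation can replace $H$.

**Corollary 3.1.** *In Theorem 3.2, let $W^0=0$ and suppose that no $H$ is supplied. Suppose that the rows of $W$ sum to one, that each row and column has at most $C$ nonzero entries, and that $|\psi_iw_{ij}|>2\tau$ whenever $w_{ij}\ne0$. Then the conclusions hold for all of $\theta$, with $\hat h_{ij}=1\{\hat a_{ij}\ne0\}$ in place of $h_{ij}$.*

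To show necessity, we use a small family $\mathcal M$ of models with $k=1$ and $r=0$. Let $N$ be a multiple of four, and divide the units into two equal halves. Fix a symmetric permutation matrix $Q_0$ that pairs each unit with another unit in its own half. A member of $\mathcal M$ is indexed by $a\in[0,1/4]$, by $\pi\in[0,1]$, and by a symmetric permutation matrix $Q$ that pairs each unit with one in the opposite half. It is given by
$$W^0=H=Q_0,\qquad W=Q_0+2aQ-aQQ_0,$$
$$\psi_i=\tfrac12,\qquad\rho_i=0,\qquad\beta_i=(1-a^2)\gamma_i,\qquad u_t=\sqrt{1-a^2}\,(I-aQ)\varepsilon_t.$$
The $\gamma_i\in\{-1,1\}$ equal $1$ with probability $\pi$, the vectors $x_t$ and $\varepsilon_t$ are $N(0,I_N)$, and all of these are independent. Assumptions 1–5 hold with common constants and $s\le2$, provided that the variance of $\beta_i$ converges. In particular, $\bar\psi\|W\|_\infty\le7/8$.

**Theorem 3.3.** *Let $N,T\to\infty$, and let $\check\beta$ and $\check\psi$ be arbitrary estimators.*

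*(a) For all large $N$,*
$$\sup_{\mathcal M}\mathbb P\Big(|\check\beta-\bar\beta|\ge\frac1{128T}\Big)\ge\frac13.$$

*(b) If $\sqrt N(\check\beta-\beta)\xrightarrow{d}N(0,3/4)$ along every sequence in $\mathcal M$ with $a\to0$ and $\pi\to3/4$, then $N/T^2\to0$.*

*(c) Let $\psi^{\rm row}=\psi\sum_jw_{ij}$ be the spatial coefficient under row normalisation. Then*
$$\sup_{\mathcal M}\mathbb P\Big(|\check\psi-\psi^{\rm row}|\ge\frac1{16\sqrt T}\Big)\ge\frac13.$$

**Remark 3.2.** In (b), $3/4$ is the limiting variance of $\beta_i$. Theorems 3.2 and 3.3 therefore show that, over sparse unknown networks, the limit in (1.1) is attainable if and only if $N/T^2\to0$. Part (c) explains why $H$, or a condition such as that in Corollary 3.1, is needed for $\psi$. Under row normalisation alone, root-$N$ estimation is impossible when $N/T\to\infty$.

## 4 Illustration

We give two analytical examples. No simulations are reported, and the tuning constants in Section 2 are chosen for the asymptotic argument.

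**Distance decay.** The growth application of CCSY uses weights that decay exponentially in distance at a prespecified rate. Suppose only that $|w_{ij}|\le Ce^{-cd_{ij}}$ for some distance $d_{ij}$, with at most $Cd^2$ units within distance $d\ge1$ of any unit. Splitting the sum at a multiple of $\log T$ gives $s(W)=O(\log^2T)$. If the $v_{it}$ are independent across units, Theorem 3.2 then applies with $W^0=0$ whenever $N/T^2\to0$. Neither the decay rate nor the distances need be known.

**Omitted feedback.** In $\mathcal M$ we have $I-A=(I-aQ)(I-Q_0/2)$ and $Q^2=I$. Hence
$$y_t^*:=(I-Q_0/2)y_t=(I+aQ)\operatorname{diag}(\gamma)x_t+\sqrt{1-a^2}\,\varepsilon_t.\tag{4.1}$$
The moment conditions of CCSY, computed with $W^0$, hold at the slope $\gamma_i=\beta_i/(1-a^2)$. Omitted reciprocal links of size $a$ thus distort the slope by a term of order $a^2$. Links of size $T^{-1/2}$ cannot be detected reliably, which explains the rate $T^{-1}$.

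If $W$ were known, then $(1-a^2)(NT)^{-1}\sum_tx_t'y_t^*$ would estimate $\bar\beta$ with error $O_p((NT)^{-1/2})$. The lower bound is therefore due entirely to the unknown network.

## 5 Concluding Remarks

Mean group inference in the heterogeneous spatial dynamic model does not require a known, or even recoverable, network. For approximately sparse networks, the limit obtained with known weights holds under $N/T^2\to0$, and this condition cannot be weakened. We do not know whether the restriction on $s$ is necessary when $T$ is smaller than $N$.

## Appendix A: Proofs of the Main Theoretical Results

We write $X\prec a$ if $X/a=o_p(T^{\epsilon'})$ for every $\epsilon'>0$. When $X$ carries indices, this refers to the maximum over them. Since $N\le T^2$ eventually, Markov's inequality gives $X\prec a$ whenever $X/a$ has bounded moments and the number of indices is polynomial in $N$ and $T$. Put $\omega=1+\sqrt{T/N}$. We repeatedly use
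$$\|X\|_2^2\le\|X\|_1\|X\|_\infty,\qquad|XYZ|_{\max}\le\|X\|_\infty|Y|_{\max}\|Z\|_1,$$
$$\sum_j\phi_j\phi_{l-j}\le C\phi_l,\qquad\sum_{|l|>L}\phi_l\le2T^{-1/2}.$$

We also use two published inequalities for independent, centred, unit-variance variables with bounded moments.

- For an $n_1\times n_2$ matrix $X$ of such variables, $\mathbb E\|X\|_2\le C(\sqrt{n_1}+\sqrt{n_2})$ (Latała, 2005).
- For a vector $\eta$ of such variables, fixed $g$ and $K$, and $\alpha\ge2$, we have $\mathbb E|g'\eta|^\alpha\le C_\alpha\|g\|^\alpha$ and $\mathbb E|\eta'K\eta-\operatorname{tr}K|^\alpha\le C_\alpha\|K\|^\alpha$ (Whittle, 1960).

**Preliminary bounds.** The matrix $(GR)^lG$ is dominated entrywise by the nonrandom matrix $\bar\rho^{\,l}(I-\bar\psi|W|)^{-l-1}$, where $|W|=(|w_{ij}|)$. The latter has row sums at most $C(1-c)^l$. By (2.2) and Minkowski's inequality,
$$c_t=c_t^0+\sum_{l\ge0}\Theta_l\eta_{t-l},\qquad\|\Theta_l\|_\infty\le C\phi_l,$$
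where $c_t^0$ and $\Theta_l$ are $\mathcal F$-measurable, and the entries of $c_t$ have bounded moments. Set $\Phi_l=0$ and $\Theta_l=0$ for $l<0$. Then
$$J_l:=\mathbb E(v_{t+l}c_t'\mid\mathcal F)=\sum_j\Phi_{j+l}\Theta_j',\qquad\|J_l\|_1\le C\phi_l.\tag{A.1}$$
The last $Nk$ columns of $J_l$ equal $\Sigma_l=\mathbb E(v_{t+l}v_t')$.

Let $\mathcal F_b$ be generated by $\mathcal F$ and $\{\eta_t:t\le t_b\}$, and let $\mathbb E_b$ denote expectation given $\mathcal F_b$. Anything computed from blocks before $b$ is $\mathcal F_b$-measurable.

For $t\in\mathcal I_b$, let $v_t^-$ and $c_t^-$ collect the terms that involve innovations dated $t_b$ or earlier, and put $v_t^+=v_t-v_t^-$. Let $V,V^+,V^-$ be the corresponding $Nk\times|\mathcal I_b|$ matrices, and let $F$ have rows $f_t'$. The block index is suppressed when it is clear. Since $t-t_b>L$,
$$\sum_{t\in\mathcal I_b}\mathbb E\big(\|v_t^-\|^2+\|c_t^-\|^2\big)\le CN\sum_{j>L}\sum_{l\ge j}\phi_l^2\le CN/L^2\le C.\tag{A.2}$$
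For $t,t'\in\mathcal I_b$ we have $\mathbb E_b(v_{t'}^+c_t')=\sum_{j>t_b}\Phi_{t'-j}\Theta_{t-j}'$. Therefore
$$\|\mathbb E_b(v_{t'}^+c_t')\|_1\le C\phi_{t'-t},\qquad\|\mathbb E_b(v_{t'}^+c_t')-J_{t'-t}\|_1\le CL^{-3}\le C/T.\tag{A.3}$$

Let $\eta$ stack the innovations dated in $(t_b,t_{b+1}]$. Suppose that a matrix $Y$ of the same size as $V$ satisfies $\operatorname{vec}Y=g+K\eta$, with $g$ and $K$ both $\mathcal F_b$-measurable. Then, for $\alpha\ge2$,
$$\mathbb E_b\big|\langle V^+,Y\rangle-\mathbb E_b\langle V^+,Y\rangle\big|^\alpha\le C_\alpha\big(\mathbb E_b\|Y\|^2\big)^{\alpha/2}.\tag{A.4}$$
To see this, write $\operatorname{vec}V^+=K_0\eta$, where $\|K_0\|_2\le\sum_l\|\Phi_l\|_2\le C$. Apply Whittle's inequalities to $\eta'K_0'g$ and $\eta'K_0'K\eta$, and note that $\mathbb E_b\|Y\|^2=\|g\|^2+\|K\|^2$.

**Proof of Proposition 3.1.** Given $\mathcal F$, the instrument has mean zero and $u_{it}$ is constant. This proves the first claim.

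All covariances below are conditional on $\mathcal F$. By (2.2)–(2.3),
$$\operatorname{Cov}(y_t,\xi_t)=GB,\qquad\operatorname{Cov}(y_t,\xi_{t-1})=GRGB,\qquad\operatorname{Cov}(x_t,\xi_t)=I,$$
while $\operatorname{Cov}(y_{t-1},\xi_t)$ and $\operatorname{Cov}(x_t,\xi_{t-1})$ vanish. It follows that
$$\operatorname{Cov}(y_t,p_t)=G,\qquad\operatorname{Cov}(y_t,q_t)=I,\qquad\operatorname{Cov}(y_t,q_{t-1})=GR,$$
$$\operatorname{Cov}(x_{it},p_{it})=\frac{\beta_i}{\|\beta_i\|^2},\qquad\operatorname{Cov}(x_{it},q_{jt})=(1\{i=j\}-a_{ij})\frac{\beta_i}{\|\beta_i\|^2}.$$
Using $a_{ii}=0$, we obtain the following covariances for $j,n\ne i$.

| | $y_{nt}$ | $y_{i,t-1}$ | $x_{it}$ |
|---|---|---|---|
| $q_{jt}+a_{ij}q_{it}$ | $1\{n=j\}$ | $0$ | $0$ |
| $q_{i,t-1}$ | $\rho_iG_{ni}$ | $1$ | $0$ |
| $\xi_{it}$ | $\beta_iG_{ni}$ | $0$ | $I_k$ |
| $q_{it}-p_{it}$ | $-G_{ni}$ | $0$ | $0$ |

The entries of $z_{it}$ are the first row, the second row plus $\rho_i$ times the fourth, and the third row plus $\beta_i$ times the fourth. This gives the identity matrix. $\square$

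The next proposition controls the defactoring step. From here until the proof of Theorem 3.3, the conditions of Theorem 3.1 are in force.

**Proposition A.1.** *There is an $\mathcal F_1$-measurable matrix $\Pi$, with $\|\Pi\|_2\le C$ w.p.a.1 and $|\Pi|_{\max}\prec N^{-1}$, such that:*

*(a) for $b=1,2,3$, $\hat V_b=(I-\Pi)V^+M_F+\mathcal R_b$ with $\|\mathcal R_b\|=O_p(\omega)$;*

*(b) $\max_{|l|\le3L}|\hat J_l-J_l|_{\max}\prec T^{-1/2}$.*

**Proof.** If $r=0$, take $\Pi=0$ and omit the factor terms below. In every block, Latała's inequality and $\sum_l\|\Phi_l\|_2\le C$ give $\|V\|_2=O_p(\sqrt N+\sqrt T)$.

In block $0$, we therefore have $\sigma_r(X_0)\ge c\sqrt{NT}$ w.p.a.1. Moreover,
$$\|M_{\hat\Gamma}\Gamma F'\|_2\le\sigma_{r+1}(X_0)+\|V\|_2\le2\|V\|_2.$$
Hence $\|M_{\hat\Gamma}\Gamma\|_2=o_p(\sqrt N)$, and $\sigma_r(\hat\Gamma'\Gamma)\ge c\sqrt N$ w.p.a.1. The singular value decomposition gives $\|\iota_j'\hat\Gamma\|\le\|\iota_j'X_0\|/\sigma_r(X_0)\prec N^{-1/2}$. Thus
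$$\Pi=\Gamma(\hat\Gamma'\Gamma)^{-1}\hat\Gamma'$$
has the stated properties. In particular, $\|\Pi\|_1+\|\Pi\|_\infty\prec1$.

(a) For $b\ge1$ we have $\hat\Gamma'X_bM_{\hat F}=0$ and $(I-\Pi)\Gamma=0$. Consequently,
$$\hat V_b=(I-\Pi)VM_{\hat F}.\tag{A.5}$$
Also $\hat F=F\Gamma'\hat\Gamma+V'\hat\Gamma$. Since $\mathbb E_b\|V^{+\prime}\hat\Gamma\|^2\le CT$, (A.2) gives $\|V'\hat\Gamma\|=O_p(\sqrt T)$. Hence $\sigma_r(\hat F)\ge c\sqrt{NT}$ w.p.a.1, and
$$\|P_{\hat F}-P_F\|=\sqrt2\,\|M_FP_{\hat F}\|\le\sqrt2\,\|V'\hat\Gamma\|/\sigma_r(\hat F)=O_p(N^{-1/2}).$$
The claim follows from $\mathcal R_b=(I-\Pi)\{V(P_F-P_{\hat F})+V^-M_F\}$.

(b) Take $b=1$. By (A.4), each entry of $(I-\Pi)V^+\hat F$ differs from its conditional mean by a term $\prec\sqrt{NT}$, since the relevant $Y$ satisfies $\|Y\|\le C\|X_1\|$. The conditional mean is
$$\sum_{t\in\mathcal I_1}(I-\Pi)\Big(\sum_{l<t-t_1}\Phi_l\Phi_l'\Big)\hat\Gamma.$$
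Its entries are $\prec TN^{-1/2}\le\sqrt{NT}$, because $T\le N^2$. Dividing by $\sigma_r(\hat F)$ shows that the rows of $(I-\Pi)V^+P_{\hat F}$ have norms $\prec1$.

By (A.2) and (A.5), the same is true of the rows of $\hat V_1-(I-\Pi)V^+$. By the Cauchy–Schwarz inequality, replacing $\hat v_t$ with $(I-\Pi)v_t^+$ changes each entry of $\hat J_l$ by a term $\prec T^{-1/2}$. After this replacement, (A.4) bounds the deviation from the conditional mean at the same order. By (A.1) and (A.3), that mean differs from $J_l$ entrywise by a term $\prec N^{-1}+T^{-1}\le2T^{-1/2}$. $\square$

Write (2.4) as $z_{it}=\sum_l\Lambda_{il}v_{t+l}$, where
$$\Lambda_{il}=S_i\Lambda_l^\zeta+\vartheta_i\iota_i'\Lambda_l^q-\vartheta_i^\circ\iota_i'\Lambda_l^p,\qquad\Lambda_l^p=(BB')^{-1}B\Omega_l,\qquad\Lambda_l^q=(I-A)'\Lambda_l^p,\tag{A.6}$$
and $\Lambda_l^\zeta$ stacks $\Lambda_l^q$, $\Lambda_{l+1}^q$ and $\Omega_l$. The row and column sum norms of these matrices are at most $C\phi_l$. Proposition 3.1 states that
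$$\sum_l\Lambda_{il}J_lS_i'=I.\tag{A.7}$$
Define $\hat\Lambda_{il}$ in the same way from the estimates of Step 2. It vanishes for $|l|>L+1$.

**Proof of Theorem 3.1.** We have $J_l(\iota_i-S_i'\vartheta_i)=\mathbb E(v_{t+l}u_{it}\mid\mathcal F)=0$ and $\|\vartheta_i\|_1\le C$. By Proposition A.1(b), w.p.a.1 every $\vartheta_i$ satisfies (2.5), so that $\|\tilde\vartheta_i\|_1\le C$.

Consequently, $|J_lS_i'(\tilde\vartheta_i-\vartheta_i)|_{\max}$ is at most $2\lambda$ for $|l|\le L$, and at most $C$ for all $l$. By (A.7),
$$\max_i|\tilde\vartheta_i-\vartheta_i|_{\max}\le C\lambda+C\sum_{|l|>L}\phi_l\le C\lambda.$$

Next, (2.3) gives $\sum_l\Omega_l\Sigma_{l-j}=1\{j=0\}I$ and $\Omega_l=\mathbb E(\xi_t\xi_{t+l}')=\Omega_{-l}'$. The truncated sequence $(\Omega_l)_{|l|\le L}$ therefore satisfies (2.6) w.p.a.1, so the rows of the solution have bounded absolute sums. Set $\tilde\Omega_l=0$ for $|l|>L$, and put
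$$\Delta_j=\sum_l(\tilde\Omega_l-\Omega_l)\Sigma_{l-j}.$$
Then $|\Delta_j|_{\max}$ is at most $2\lambda$ for $|j|\le2L$, and at most $C$ for all $j$. Transposing the inverse relation gives $\tilde\Omega_l-\Omega_l=\sum_j\Delta_j\Omega_{l-j}$. Hence $|\tilde\Omega_l-\Omega_l|_{\max}\le C\lambda$ for $|l|\le L$. For $|l|>L$, the same bound follows from Assumption 1.

If $|\tilde x-x|\le\tau/2$, then $|\mathcal T(\tilde x)-x|\le\min\{|x|,2\tau\}$. Since $|\tilde\psi_i-\psi_i|\le C\lambda$ and $\lambda/\tau\to0$, the following hold w.p.a.1, simultaneously for all indices:
$$|\hat a_{ij}-a_{ij}|\le C\lambda|w_{ij}^0|+\min\{|\psi_i(w_{ij}-w_{ij}^0)|,2\tau\},\tag{A.8}$$
$$|(\hat\Omega_l-\Omega_l)_{ij}|\le\min\{|(\Omega_l)_{ij}|,2\tau\}.\tag{A.9}$$
The theorem follows because $\min\{|x|,\tau\}\le\tau\min\{1,\sqrt T|x|\}$. $\square$

Each term in (A.6) is a product of a bounded number of matrices with bounded row and column sums. By (A.8)–(A.9), their estimates obey the same bounds up to a constant. The error in each factor has entries at most $C\tau$ and column sums at most $Cs\tau$. For the column sums, note that $A$ enters through $A'$ and that $\Omega_l'=\Omega_{-l}$.

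Replacing one factor at a time gives, w.p.a.1 and for all $i,l$,
$$\|\hat\Lambda_{il}\|_1+\|\hat\Lambda_{il}\|_\infty\le C\phi_l,\qquad|\hat\Lambda_{il}-\Lambda_{il}|_{\max}\le C\tau,\qquad\|\hat\Lambda_{il}-\Lambda_{il}\|_1\le Cs\tau.\tag{A.10}$$
We now work on the event where these bounds, (A.8)–(A.9), Theorem 3.1 and $\|\Pi\|_2\le C$ all hold. This event belongs to $\mathcal F_2$, and its probability tends to one.

Let $\delta_i^{(b)}=\hat\vartheta_i^{(b)}-\vartheta_i$. For $b=2,3$ and $t\in\mathcal I_b^\circ$, define
$$\hat u_{it}=u_{it}-c_{it}'\delta_i^{(b-1)},\qquad\varsigma_{ib}^2=\sum_{t\in\mathcal I_b^\circ}\mathbb E_b\hat u_{it}^2.$$
For vectors $g_1,\dots,g_N\in\mathbb R^{N+k}$, let $[g]$ be the matrix with rows $g_i'S_i$. A random rate inside $O_p(\cdot)$ means that the ratio to that rate is bounded in probability. The following proposition describes one correction.

**Proposition A.2.** *For $b=2,3$, we have $\delta_i^{(b)}=D_i^{(b)}\delta_i^{(b-1)}+\nu_i^{(b)}$, where $D_i^{(b)}$ is $\mathcal F_2$-measurable and the following hold.*

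*(a) $D_i^{(b)}=D_{i1}^{(b)}+D_{i2}^{(b)}$, with*
$$|D_{i1}^{(b)}|_{\max}\le C\tau,\qquad\|D_{i1}^{(b)}\|_1\le C\min\{1,s\tau\},\qquad|D_{i2}^{(b)}|_{\max}\prec N^{-1}.$$
*Moreover, if $\|[g]\|_1\le C$ and $d_i=D_i^{(b)\prime}g_i$, then $\|[d]\|_1\prec1$.*

*(b) For $\mathcal F_b$-measurable $g_i$, the sum $\sum_ig_i'\nu_i^{(b)}$ is both*
$$O_p\Big(\frac\omega T\Big\{\|[g]\|_1\|[g]\|_\infty\sum_i\varsigma_{ib}^2\Big\}^{1/2}\Big)\qquad\text{and}\qquad O_p\Big(\frac{\omega\sqrt N}T\|[g]\|_1\max_i\varsigma_{ib}\Big).$$

*(c) For an $\mathcal F_b$-measurable positive semidefinite matrix $\Xi$,*
$$\sum_i\nu_i^{(b)\prime}S_i\Xi S_i'\nu_i^{(b)}=O_p\Big(\frac{\omega^2}{T^2}\operatorname{tr}(\Xi)\sum_i\varsigma_{ib}^2\Big).$$

**Proof.** Let $\bar v_t$ and $r_t$ be the columns of $(I-\Pi)V^+M_F$ and $\mathcal R_b$. Sums over $t$ run over $\mathcal I_b^\circ$. For $|l|\le L+1$, put $\bar J_l=m^{-1}\sum_t\mathbb E_b(\bar v_{t+l}c_t')$, and define
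$$D_i^{(b)}=I-\sum_l\hat\Lambda_{il}\bar J_lS_i'.$$
The matrix $\bar J_l$ depends only on $\Pi$ and on $\mathcal F$-measurable quantities. Hence $D_i^{(b)}$ is $\mathcal F_2$-measurable, also for $b=3$. Since $\mathbb E_b(\bar v_{t+l}u_{it})=0$, equation (2.7) gives the stated recursion with $\nu_i^{(b)}=\nu_{i1}+\nu_{i2}$, where
$$\nu_{i1}=\frac1m\sum_{l,t}\hat\Lambda_{il}\{\bar v_{t+l}\hat u_{it}-\mathbb E_b(\bar v_{t+l}\hat u_{it})\},\qquad\nu_{i2}=\frac1m\sum_{l,t}\hat\Lambda_{il}r_{t+l}\hat u_{it}.$$

(a) Since $|(P_F)_{tt'}|\le\{(P_F)_{tt}+(P_F)_{t't'}\}/2$, the absolute entries along any diagonal of $P_F$ sum to at most $r$. By (A.3),
$$\Big\|\frac1m\sum_t\sum_{t'\in\mathcal I_b}(P_F)_{t',t+l}\,\mathbb E_b(v_{t'}^+c_t')\Big\|_1\le\frac{Cr}m\sum_j\phi_j\le\frac CT.$$
Thus $\bar J_l=(I-\Pi)(J_l+\mathcal E_l)$ with $\|\mathcal E_l\|_1\le C/T$. In view of (A.7), we may take
$$D_{i1}^{(b)}=\sum_l(\Lambda_{il}-\hat\Lambda_{il})J_lS_i'-\sum_l\hat\Lambda_{il}\mathcal E_lS_i',\qquad D_{i2}^{(b)}=\sum_l\hat\Lambda_{il}\Pi(J_l+\mathcal E_l)S_i'.$$
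The three bounds follow from (A.1), (A.10) and $|\Pi|_{\max}\prec N^{-1}$.

Let $K_l$ be the matrix with rows $g_i'\hat\Lambda_{il}$. By (A.6),
$$K_l=[g]\hat\Lambda_l^\zeta+\operatorname{diag}(g_i'\hat\vartheta_i^{(1)})\hat\Lambda_l^q-\operatorname{diag}(g_i'\hat\vartheta_i^{(1)\circ})\hat\Lambda_l^p.$$
The diagonal entries are at most $C|[g]|_{\max}$ in absolute value. Therefore
$$\|K_l\|_1\le C\phi_l\|[g]\|_1,\qquad\|K_l\|_\infty\le C\phi_l\|[g]\|_\infty.\tag{A.11}$$
The matrix $[d]$ is obtained from $[g]-\sum_lK_l\bar J_l$ by setting some entries to zero. Since $\|\bar J_l\|_1\prec1$, we obtain $\|[d]\|_1\prec1$.

(b) Let $\hat U=(\hat u_{it})$, an $N\times m$ matrix with rows $\hat u_i'$. Let $Y_l$ be $K_l'\hat U$, shifted by $l$ periods and padded with zeros. Then
$$\sum_{i,t}g_i'\hat\Lambda_{il}\bar v_{t+l}\hat u_{it}=\langle V^+,(I-\Pi)'Y_lM_F\rangle.$$
Given $\mathcal F_b$, the matrix $Y_l$ is affine in the innovations. By (A.4), Minkowski's inequality and the Cauchy–Schwarz inequality,
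$$\Big\{\mathbb E_b\Big(\sum_ig_i'\nu_{i1}\Big)^2\Big\}^{1/2}\le\frac CT\sum_l\big(\mathbb E_b\|K_l'\hat U\|^2\big)^{1/2},\qquad\Big|\sum_ig_i'\nu_{i2}\Big|\le\frac{C\|\mathcal R_b\|}T\sum_l\|K_l'\hat U\|.\tag{A.12}$$
Now $\mathbb E_b\|K_l'\hat U\|^2$ is at most $\|K_l\|_2^2\sum_i\varsigma_{ib}^2$. Applying Minkowski's inequality to each row, it is also at most $Nk\|K_l\|_1^2\max_i\varsigma_{ib}^2$. Part (b) follows from (A.11), Proposition A.1(a) and the conditional Markov inequality.

(c) Apply (A.12) with only one nonzero $g_i$. In this case $\|K_l'\hat U\|\le C\phi_l\|g_i\|\|\hat u_i\|$ by (A.10). Hence
$$\|\mathbb E_b(\nu_{i1}\nu_{i1}')\|_2\le CT^{-2}\varsigma_{ib}^2,\qquad\|\nu_{i2}\|\le CT^{-1}\|\mathcal R_b\|\|\hat u_i\|.$$
Both the trace and the spectral norm of $S_i\Xi S_i'$ are at most $\operatorname{tr}\Xi$. Summing over $i$ and applying the conditional Markov inequality proves (c). $\square$

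**Proof of Theorem 3.2.** Fix a coordinate of $\theta_i$ and write it as $\kappa_i'\vartheta_i$. The matrix $[\kappa]$ is either $(H,0,0)$ or a selection matrix, so its row and column sums are bounded. Put $d_i=D_i^{(3)\prime}\kappa_i$. Applying Proposition A.2 twice, the corresponding coordinate of $\hat\theta_{MG}-\bar\theta$ equals
$$\frac1N\sum_id_i'D_i^{(2)}\delta_i^{(1)}+\frac1N\sum_id_i'\nu_i^{(2)}+\frac1N\sum_i\kappa_i'\nu_i^{(3)}=:\mathcal D_1+\mathcal D_2+\mathcal D_3.$$

First, consider $\mathcal D_1$. Proposition A.2(a) and $N^{-1}\le T^{-1/2}$ give $\max_i|d_i|_{\max}\le C\tau$ w.p.a.1. They also give $N^{-1}\sum_i\|d_i\|_1\le(k+2)\|[d]\|_1\prec1$. By Theorem 3.1,
$$|\mathcal D_1|\le\frac1N\sum_i\Big\{|d_i|_{\max}\|D_{i1}^{(2)}\|_1+\|d_i\|_1|D_{i2}^{(2)}|_{\max}\Big\}\|\delta_i^{(1)}\|_1=O_p\Big(s^2\tau^3+\frac{T^\epsilon}N\Big).\tag{A.13}$$

Next, consider $\mathcal D_2$. In block $2$, (A.8) and Theorem 3.1 imply
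$$|\hat u_{it}|\le|u_{it}|+C\sum_j(|w_{ij}|+|w_{ij}^0|)|y_{jt}|+C|y_{i,t-1}|+C\|x_{it}\|.$$
The right-hand side has bounded moments. Therefore
$$\sum_i\varsigma_{i2}^2=O_p(NT),\qquad\max_i\varsigma_{i2}^2\prec T.\tag{A.14}$$
The $d_i$ are $\mathcal F_2$-measurable, so the second bound in Proposition A.2(b) yields
$$\mathcal D_2\prec\omega(NT)^{-1/2}.\tag{A.15}$$

Finally, consider $\mathcal D_3$. The vectors $\delta_i^{(2)}$ are not sparse, so the residuals in block $3$ need a different bound. Define the $\mathcal F$-measurable matrix
$$\Xi=I+\sum_{t\in\mathcal I_3^\circ}\mathbb E(c_tc_t'\mid\mathcal F).$$
It satisfies $\operatorname{tr}\Xi=O_p(NT)$ and $|\Xi|_{\max}\prec T$. Given $\mathcal F_3$, the vector $c_t$ has mean $c_t^0+c_t^-$, and its variance is no larger than $\operatorname{Var}(c_t\mid\mathcal F)$. By (A.2), in the semidefinite order,
$$\sum_{t\in\mathcal I_3^\circ}\mathbb E_3(c_tc_t')\le2\Big(1+\sum_{t\in\mathcal I_3^\circ}\|c_t^-\|^2\Big)\Xi=O_p(1)\,\Xi.$$
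Insert $\delta_i^{(2)}=D_i^{(2)}\delta_i^{(1)}+\nu_i^{(2)}$ in the definition of $\varsigma_{i3}$. This gives
$$\sum_i\varsigma_{i3}^2\le O_p(NT)+O_p(1)\sum_i\Big\{|\Xi|_{\max}\|D_i^{(2)}\delta_i^{(1)}\|_1^2+\nu_i^{(2)\prime}S_i\Xi S_i'\nu_i^{(2)}\Big\}.$$
By Proposition A.2(a) and Theorem 3.1, $\|D_i^{(2)}\delta_i^{(1)}\|_1\prec1$. By Proposition A.2(c) and (A.14), the quadratic forms sum to $O_p(\omega^2N^2)$. Hence
$$\sum_i\varsigma_{i3}^2=O_p(NT^{1+\epsilon}+\omega^2N^2).$$
The first bound in Proposition A.2(b) now yields
$$\mathcal D_3=O_p\Big(\frac{\omega T^{\epsilon/2}}{\sqrt{NT}}+\frac{\omega^2}T\Big).\tag{A.16}$$

We have $\tau^3=T^{-3/2+\epsilon}$, and also
$$\frac{\omega^2}T\le\frac2T+\frac2N,\qquad\frac{\omega T^{\epsilon/2}}{\sqrt{NT}}\le\frac{\omega^2}T+\frac{T^\epsilon}N.$$
Thus (A.13), (A.15) and (A.16) prove (3.1).

Under the stated rate conditions, each term of (3.1) is $o(N^{-1/2})$. For the middle term, use $T\le N^2$ and $\epsilon<1/4$. The Lindeberg central limit theorem for the bounded vectors $\theta_i$ then gives the normal limit.

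Theorem 3.1 and $\|h_i\|_1\le C$ imply $\max_i\|\hat\theta_i^{(1)}-\theta_i\|=o_p(1)$. Hence $\hat\Sigma_\theta$ differs by $o_p(1)$ from the sample covariance matrix of the $\theta_i$, and it is consistent.

When $W^0=0$, the matrix $H$ enters neither Steps 1–3 nor the argument for the coordinates $\rho$ and $\beta$. This proves the last assertion. $\square$

**Proof of Corollary 3.1.** The matrix with entries $h_{ij}=1\{w_{ij}\ne0\}$ satisfies Assumption 4. With $W^0=0$, (A.8) reads $|\hat a_{ij}-a_{ij}|\le\min\{|a_{ij}|,2\tau\}$. Hence $\hat H=H$ w.p.a.1, and Theorem 3.2 applies. $\square$

**Proof of Theorem 3.3.** We use the standard $\chi^2$ bound for mixtures; Fan et al. (2015) apply it to functionals of sparse covariance matrices. Fix $\pi=3/4$. Let $\mathbb P_0$ be the joint law of $\gamma$ and the data when $a=0$. Let $\mathbb P_1$ be their joint law when $a^2=1/(16T)$ and $Q$ is drawn uniformly.

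Put $\tilde x_t=\operatorname{diag}(\gamma)x_t$. By (4.1), the vectors $(\tilde x_t',(y_t^*-\tilde x_t)')'$ are independent of $\gamma$ and, given $Q$, are i.i.d. over $t$ with law
$$N(0,I+\Upsilon_Q),\qquad\Upsilon_Q=a\begin{pmatrix}0&Q\\Q&0\end{pmatrix}.$$
This transformation of the data is invertible given $\gamma$, and it does not involve $(a,Q)$. Let $\mathcal L_Q$ be the likelihood ratio with respect to $\mathbb P_0$. Gaussian integration gives
$$\int\mathcal L_Q\mathcal L_{\tilde Q}\,d\mathbb P_0=\det(I-\Upsilon_Q\Upsilon_{\tilde Q})^{-T/2}=\det(I-a^2Q\tilde Q)^{-T}.$$

For independent uniform $Q$ and $\tilde Q$, the product $Q\tilde Q$ permutes each half. The two permutations have the same cycle type, and the first is uniform on $n=N/2$ points. A cycle of length $l$ contributes $1-a^{2l}$ to the determinant. Hence
$$1+\chi^2(\mathbb P_1,\mathbb P_0)=\mathbb E\prod_{\text{cycles}}z_{\text{length}},\qquad z_l=(1-a^{2l})^{-2T}.$$
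By the cycle index formula for the symmetric group, this expectation is the coefficient of $x^n$ in
$$\exp\Big(\sum_{l\ge1}\frac{z_lx^l}l\Big)=\frac1{1-x}\exp\Big(\sum_{l\ge1}\frac{(z_l-1)x^l}l\Big).$$
The last exponential has nonnegative coefficients, so the expectation is at most $\exp\{\sum_l(z_l-1)\}$.

Since $2Ta^{2l}\le16^{1-l}/8$, Bernoulli's inequality gives $z_l-1\le16^{1-l}/7$. Thus $\chi^2\le e^{16/105}-1<1/4$. The total variation distance is at most $\sqrt{\chi^2}/2<1/4$. For any events $E_0$ and $E_1$, it follows that
$$\mathbb P_0(E_0)+\mathbb P_1(E_1)\ge\mathbb P_0(E_0\cup E_1)-\tfrac14.\tag{A.17}$$

(a) The target $\bar\beta$ equals $\bar\gamma$ under $\mathbb P_0$ and $(1-a^2)\bar\gamma$ under $\mathbb P_1$. These values differ by at least $1/(64T)$ on the event $\{\bar\gamma\ge1/4\}$, whose probability tends to one. Let $E_0$ and $E_1$ be the events that $\check\beta$ misses the respective value by at least $1/(128T)$. Their union contains $\{\bar\gamma\ge1/4\}$.

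By (A.17), one of the two error probabilities is at least $3/8-o(1)$. Since $\mathbb P_1$ is a mixture, this bound is attained by a single member of $\mathcal M$.

(b) We use the argument behind Hájek's convolution theorem. Along the members selected in (a), put
$$X_N=\sqrt N(\check\beta-\beta),\qquad Z_N=\sqrt N(\bar\beta-\beta),\qquad\sigma^2=3/4.$$
Both variables converge in distribution to $N(0,\sigma^2)$. Let $(X,Z)$ be any joint limit along a subsequence.

For fixed $\mu\in\mathbb R$, replace $\pi$ by $3/4+\mu/(2\sqrt N)$. This changes only the law of $\gamma$. The log likelihood ratio is $\mu Z_N/\sigma^2-\mu^2/(2\sigma^2)+o_p(1)$, so the new laws are contiguous to the old ones. By hypothesis, under the new laws $X_N$, with its original centring, converges to $N(\mu,\sigma^2)$.

Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) identifies the limit under a contiguous sequence as the original limit reweighted by the limiting likelihood ratio. Therefore
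$$\mathbb E\big[X\exp\{\mu Z/\sigma^2-\mu^2/(2\sigma^2)\}\big]=\mu.$$
Differentiating at $\mu=0$ gives $\mathbb E(XZ)=\sigma^2$, and so $\mathbb E(X-Z)^2=0$. Hence $\sqrt N(\check\beta-\bar\beta)\xrightarrow{p}0$. Together with the bound in (a), this forces $\sqrt N/T\to0$.

(c) In $\mathcal M$, $\psi^{\rm row}=(1+a)/2$. Its values under $\mathbb P_0$ and $\mathbb P_1$ differ by $1/(8\sqrt T)$. Applying (A.17) as in (a) completes the proof. $\square$
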